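\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}

\title{Descent on the Control Bellman Residual:\\ A Counterexample, a Correction, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision problem can be approached by minimizing its squared Bellman residual. The main convergence theorem of Lee and Yang asserts that minimum-norm subgradient descent with Armijo backtracking has only Clarke stationary limit points on this objective. That theorem is false as stated: for every choice of the line-search parameters, we give a tabular counterexample with one state. We then give a one-page proof of a corrected theorem. If the search backtracks more slowly and relaxes its Armijo constant as it does so, the whole sequence converges to a stationary point, with the same search direction and no further assumption on the problem. The same proof shows that the original algorithm always converges, bounds the nonstationarity of its limit, and gives explicit parameters for which it finds $Q^*$ in the tabular case.
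\end{abstract}

\section{Introduction}

Dynamic programming solves Markov decision problems by iterating a contraction~\cite{puterman}, and function approximation can destroy that contraction. Bellman residual minimization~\cite{baird} replaces the fixed-point iteration by descent on an objective. Lee and Yang~\cite{ly} study this approach for the control Bellman residual (CBR)
\[
f(\theta)=\tfrac12\|TQ_\theta-Q_\theta\|_2^2,
\]
where $T$ is the Bellman optimality operator and $Q_\theta=\Phi\theta$ is a linear approximation of the Q-function. Their algorithm moves against the shortest Clarke subgradient and chooses the step by Armijo backtracking. Their main convergence result~\cite[Theorem~3]{ly} says that all limit points are stationary, and its tabular consequence~\cite[Theorem~5]{ly} says that the iterates converge to $Q^*$.

Our aim is a simple proof of this result. It cannot be proved exactly as stated, because both statements are false (Theorem~\ref{thm:counter}). They fail even on the two-action problem used as an illustration in~\cite{ly}. We therefore prove a corrected statement in which only the constants of the line search change. The $j$-th trial in~\cite{ly} has step $\bar\alpha\rho^j$ and Armijo constant $\sigma$. We show that with
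\[
\text{step }\ \bar\alpha\rho^{\sqrt j}\qquad\text{and}\qquad\text{Armijo constant }\ \sigma/(j+1),
\]
the claimed conclusion holds for every problem and every initial point, and moreover the whole sequence converges. This is a special case of Theorem~\ref{thm:main}, which also says what remains true of the unmodified algorithm.

The proof rests on one observation. If $\theta$ is close to $\bar\theta$, then every quadratic piece of $f$ that contains $\theta$ also contains $\bar\theta$. Hence the subgradient inequality of convex analysis holds from $\theta$ toward $\bar\theta$, although $f$ is not convex. The rest consists of telescoping sums. We use no result of~\cite{ly}, and from nonsmooth analysis we need only the definition of the Clarke subdifferential.

\section{Related work}

Baird~\cite{baird} introduced residual gradient methods, and Scherrer~\cite{scherrer} described their solutions in policy evaluation as oblique projections. Lee and Yang~\cite{ly} extended that description to control. The subdifferential formula and the uniqueness of the tabular stationary point, both reproved below, are theirs. Zhou, Mo and Yu~\cite{zhou} obtain linear convergence for a tabular quasi-Newton method on the squared state-value residual, correcting the direction by means of nearly greedy actions.

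Wolfe~\cite{wolfe} showed that steepest descent with exact line search can stall on a nonsmooth convex function. Asl and Overton~\cite{asl} analyzed Armijo--Wolfe searches on functions such as $a|x|+y$, and theirs is the closest work to ours. Our counterexample adapts their mechanism, in which the Armijo test demands more decrease than progress along a kink can supply, and their use of a generic initial point to avoid the kink. They also show for their function that a small Armijo constant together with the longest admissible step prevents stalling, which anticipates our correction. Burke, Lewis and Overton~\cite{blo}, whose results are invoked in~\cite{ly}, reach stationarity with a different direction, built from gradients sampled around the iterate. Davis et al.~\cite{davis} and Traor\'e~\cite{traore} treat far more general functions through differential inclusions, with prescribed steps and iterates assumed bounded. Convergence of the whole sequence in nonconvex descent is usually derived from \L{}ojasiewicz-type inequalities~\cite{absil,bolte}. We avoid these by localizing the quasi-Fej\'er argument of Burachik et al.~\cite{burachik} and Kiwiel and Murty~\cite{kiwiel} for smooth convex and quasiconvex functions. The fact that a convergent subgradient sequence with nonsummable steps has a stationary limit is also known; see, for example, Josz~\cite{josz}.

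\section{Preliminaries}

\subsection{Markov decision problem}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and put $n=|\mathcal S||\mathcal A|$. Given transition probabilities $P(s'|s,a)$, expected rewards $R(s,a)$ and a discount factor $\gamma\in[0,1)$, define
\[
(TQ)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').
\]
The optimal Q-function $Q^*\in\mathbb R^n$ is the unique fixed point of $T$~\cite{puterman}. The finite set of deterministic policies is denoted by $\Theta$.

\subsection{Definitions and notation}

Unmarked norms are Euclidean or spectral. We regard $P$ as an $n\times|\mathcal S|$ matrix. For a stochastic policy $\beta$, let $(\Pi^\beta Q)(s)=\sum_a\beta(a|s)Q(s,a)$, so that $P\Pi^\beta$ is row-stochastic. As in~\cite{ly}, the feature matrix $\Phi\in\mathbb R^{n\times m}$ has full column rank. Put
\[
\delta(\theta)=TQ_\theta-Q_\theta,\qquad \Psi_\beta=(\gamma P\Pi^\beta-I)\Phi,\qquad L=\max_{\pi\in\Theta}\|\Psi_\pi\|.
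\]
The matrix $\Psi_\beta$ is affine in $\beta$, so $\|\Psi_\beta\|\le L$ on $\conv\Theta$. It is injective, since
\begin{equation}\label{eq:inj}
\|\Psi_\beta x\|_\infty\ge(1-\gamma)\|\Phi x\|_\infty .
\end{equation}
The Clarke derivative and subdifferential~\cite{clarke} of a locally Lipschitz function are
\[
f^\circ(\theta;d)=\limsup_{y\to\theta,\ t\downarrow0}\frac{f(y+td)-f(y)}t,\qquad
\partial f(\theta)=\{g:\langle g,d\rangle\le f^\circ(\theta;d)\text{ for all }d\},
\]
and $\theta$ is \emph{stationary} if $0\in\partial f(\theta)$. Recall that the shortest vector $v$ of a compact convex set $G$ satisfies
\begin{equation}\label{eq:proj}
\langle g,v\rangle\ge\|v\|^2\qquad\text{for all }g\in G.
\end{equation}
The numbered results are proved in the Appendix.

\section{Control Bellman residual (CBR)}

For $\pi\in\Theta$, let $S_\pi$ be the closed polyhedral cone on which $\pi$ is greedy:
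\[
S_\pi=\{\theta:Q_\theta(s,\pi(s))\ge Q_\theta(s,a)\text{ for all }s,a\}.
\]
On $S_\pi$ we have $\delta(\theta)=R+\Psi_\pi\theta$, so $f$ agrees there with $f_\pi(\theta)=\frac12\|R+\Psi_\pi\theta\|^2$. Call $S_\pi$ a \emph{cell} if its interior is nonempty. Being convex, a cell is the closure of its interior. The cells cover $\mathbb R^m$, because the complement of their union is open and lies in finitely many hyperplanes. The active set of~\cite{ly} is thus
\[
\Lambda_\Phi(\theta)=\{\pi\in\Theta:S_\pi\text{ is a cell containing }\theta\}.
\]

We need three consequences. First, $f\ge\min_\pi f_\pi$, so $f$ has bounded sublevel sets by~\eqref{eq:inj}. Second, every segment splits into finitely many segments that each lie in a cell. Hence $\delta$ is $L$-Lipschitz and
\begin{equation}\label{eq:lip}
|f(\theta)-f(\theta')|\le L\max\{\|\delta(\theta)\|,\|\delta(\theta')\|\}\,\|\theta-\theta'\|.
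\end{equation}
Third, the finitely many cells that miss a point $\bar\theta$ are at positive distance from it. So there is $c=c(\bar\theta)>0$ with
\begin{equation}\label{eq:local}
\Lambda_\Phi(\theta)\subseteq\Lambda_\Phi(\bar\theta)\qquad\text{whenever }\|\theta-\bar\theta\|\le c.
\end{equation}

\subsection{Subdifferential}

The following formula is~\cite[Theorem~1]{ly}. We derive it directly from the definition.

\begin{theorem}\label{thm:subdiff}
For all $\theta$ and $d$, we have $f^\circ(\theta;d)=\max_{\pi\in\Lambda_\Phi(\theta)}\langle\Psi_\pi^\top\delta(\theta),d\rangle$ and
\[
\partial f(\theta)=\{\Psi_\beta^\top\delta(\theta):\beta\in\conv\Lambda_\Phi(\theta)\}.
\]
\end{theorem}

A stationary point therefore satisfies $\Psi_\beta^\top(TQ_{\bar\theta}-\Phi\bar\theta)=0$ for some $\beta\in\conv\Lambda_\Phi(\bar\theta)$. When $\Psi_\beta^\top\Phi$ is invertible, this rearranges to $Q_{\bar\theta}=\Phi(\Psi_\beta^\top\Phi)^{-1}\Psi_\beta^\top TQ_{\bar\theta}$, the oblique projected Bellman equation of~\cite[Theorem~2]{ly}.

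The next identity is our substitute for convexity. It holds around every point $\bar\theta$, stationary or not.

\begin{lemma}\label{lem:star}
If $\|\theta-\bar\theta\|\le c(\bar\theta)$ and $g\in\partial f(\theta)$, then
\[
\langle g,\theta-\bar\theta\rangle=f(\theta)-f(\bar\theta)+\tfrac12\|\delta(\theta)-\delta(\bar\theta)\|^2 .
\]
\end{lemma}

\subsection{Generalized gradient descent method}

We treat the original line search and the corrected one together.

\begin{definition}
A \emph{schedule} consists of trial steps $t_0>t_1>\cdots$ tending to $0$ and Armijo constants $\sigma_j>0$ such that
\[
\sup_j\sigma_j<1,\qquad C:=\sup_j\frac{t_j}{\sigma_j}<\infty,\qquad
\omega:=\limsup_{j\to\infty}\frac{(1+\sigma_j)t_j-t_{j+1}}{t_{j+1}}<\infty .
\]
\end{definition}

Given a schedule, the method is
\begin{equation}\label{eq:method}
\theta_{k+1}=\theta_k-\alpha_kg_k,\qquad g_k=\argmin_{g\in\partial f(\theta_k)}\|g\|,
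\end{equation}
where $\alpha_k=t_j$ for the least $j\ge0$ such that
\begin{equation}\label{eq:armijo}
f(\theta_k-t_jg_k)\le f(\theta_k)-\sigma_jt_j\|g_k\|^2 .
\end{equation}
Theorem~\ref{thm:subdiff} and~\eqref{eq:proj} give $f^\circ(\theta_k;-g_k)=-\|g_k\|^2$. Since $\sup_j\sigma_j<1$, the search terminates. If $g_k=0$, it accepts $t_0$ and the sequence is constant from then on. For $\bar\alpha>0$ and $\rho,\sigma\in(0,1)$, two schedules are
\[
\begin{array}{llll}
\text{geometric:}& t_j=\bar\alpha\rho^{j},& \sigma_j=\sigma,& \omega=(1+\sigma-\rho)/\rho;\\[3pt]
\text{slow:}& t_j=\bar\alpha\rho^{\sqrt j},& \sigma_j=\sigma/(j+1),& \omega=0.
\end{array}
\]
The geometric schedule gives exactly the algorithm of~\cite{ly}, where $\rho$ is called $\beta$.

\begin{theorem}\label{thm:main}
For every schedule and every $\theta_0$, the iterates~\eqref{eq:method} converge to a point $\bar\theta$, and
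\begin{equation}\label{eq:main}
\dist\bigl(0,\partial f(\bar\theta)\bigr)\le\sqrt\omega\,L\,\|\delta(\bar\theta)\| .
\end{equation}
In particular, $\bar\theta$ is stationary under the slow schedule. It is also stationary, under any schedule, if $\sum_k\alpha_k=\infty$.
\end{theorem}

The cost of the slow schedule is that reaching a step of size $\alpha$ takes $O(\log^2(1/\alpha))$ trials in place of $O(\log(1/\alpha))$. For the geometric schedule,~\eqref{eq:main} is informative only if $\omega<1$, that is, if $\sigma<2\rho-1$.

The argument in~\cite{ly} breaks at its lemma on uniform Armijo steps. That lemma claims that, for a piecewise quadratic function, all steps below a fixed threshold are accepted on any compact set where the subgradients stay away from zero. For $|x|+y$, every subgradient has norm at least $1$. Yet at $(x,0)$ with $x>0$, a gradient step $\alpha\ge x$ lowers the function by $2x$, while the test requires $2\sigma\alpha$. Accepted steps are therefore at most $x/\sigma$, which tends to $0$ with $x$. Our proof needs no lower bound on the steps.

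\subsection{Tabular case}

Now let $\Phi=I$ and write $Q$ for $\theta$. Here a sufficiently small $\omega$ already gives exact convergence.

\begin{theorem}\label{thm:tabular}
In the tabular case, $Q^*$ is the only stationary point. The iterates~\eqref{eq:method} converge to $Q^*$ from every $Q_0$ provided that
\[
\omega<\frac{(1-\gamma)^2}{n(1+\gamma\sqrt n)^2}.
\]
\end{theorem}

This covers the slow schedule. It also shows that~\cite[Theorem~5]{ly} holds for the unmodified algorithm when $\sigma$ and $1-\rho$ are small enough in terms of $\gamma$ and $n$. The dependence on $n$ cannot be removed.

\begin{theorem}\label{thm:counter}
Fix any $\gamma,\rho,\sigma\in(0,1)$ and $\bar\alpha>0$. There is an $n$ such that every problem with one state, $n$ actions and discount factor $\gamma$ has the following property. For almost every $Q_0$ in some nonempty open set, the tabular iterates with the geometric schedule satisfy $\inf_kf(Q_k)>0$. In particular, none of their limit points is stationary.
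\end{theorem}

Such problems satisfy all the standing assumptions of~\cite{ly}, so Theorems~3 and~5 of that paper are false as stated. Appendix~\ref{app:example} gives an explicit instance with two actions. The convergence results of~\cite{ly} for the soft Bellman residual concern a smooth objective and are not affected.

\section{Conclusion}

Minimum-norm subgradient descent on the CBR always converges, but with geometric backtracking its limit need not be stationary. A slower schedule restores stationarity for all problems and all features of full column rank. One local identity gives both the convergence and the stationarity of the limit. The argument is asymptotic and provides no rate.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}

\section{Clarke subdifferential}

\begin{proof}[Proof of Theorem~\ref{thm:subdiff}]
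For $\pi\in\Lambda_\Phi(\theta)$ we have $\nabla f_\pi(\theta)=\Psi_\pi^\top\delta(\theta)$. Let $h(d)$ be the maximum in the statement. As $y\to\theta$ and $t\downarrow0$, the segment from $y$ to $y+td$ splits, by~\eqref{eq:local}, into finitely many segments on each of which $f=f_\pi$ for some $\pi\in\Lambda_\Phi(\theta)$. On each of them $\langle\nabla f_\pi,d\rangle\le h(d)+o(1)$, so $f^\circ(\theta;d)\le h(d)$.

Conversely, given $\pi\in\Lambda_\Phi(\theta)$, let $y\to\theta$ inside the interior of $S_\pi$, and let $t\downarrow0$ so fast that $y+td\in S_\pi$. The difference quotients tend to $\langle\nabla f_\pi(\theta),d\rangle$. Thus $f^\circ(\theta;\cdot)=h$, the support function of $\conv\{\Psi_\pi^\top\delta(\theta):\pi\in\Lambda_\Phi(\theta)\}$. By separation, this polytope is $\partial f(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
If $\pi\in\Lambda_\Phi(\theta)$, then $S_\pi$ contains both $\theta$ and $\bar\theta$ by~\eqref{eq:local}, so $\Psi_\pi(\theta-\bar\theta)=\delta(\theta)-\delta(\bar\theta)$. By Theorem~\ref{thm:subdiff},
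\[
\langle g,\theta-\bar\theta\rangle=\langle\delta(\theta),\delta(\theta)-\delta(\bar\theta)\rangle
=\tfrac12\|\delta(\theta)\|^2-\tfrac12\|\delta(\bar\theta)\|^2+\tfrac12\|\delta(\theta)-\delta(\bar\theta)\|^2.\qedhere
\]
\end{proof}

\section{Generalized gradient descent method}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The values $f(\theta_k)$ do not increase and the sublevel sets are bounded, so there is a limit point $\bar\theta$. Put $x_k=\theta_k-\bar\theta$ and $\Delta_k=f(\theta_k)-f(\bar\theta)$. Then $\Delta_k\downarrow0$.

\medskip\noindent\emph{Step 1: the sequence converges.}
If $\|x_k\|\le c$, Lemma~\ref{lem:star} gives $\langle g_k,x_k\rangle\ge0$. With~\eqref{eq:armijo} and $t_j\le C\sigma_j$, this yields
\[
\|x_{k+1}\|^2\le\|x_k\|^2+\alpha_k^2\|g_k\|^2\le\|x_k\|^2+C(\Delta_k-\Delta_{k+1}).
\]
So $\|x_k\|^2+C\Delta_k$ never increases once it is at most $c^2$. It tends to $0$ along a subsequence, and therefore $\theta_k\to\bar\theta$.

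\medskip\noindent\emph{Step 2: a lower bound on $\|x_k\|$.}
Let $v$ be the shortest vector of $\partial f(\bar\theta)$ and put $\eta=\|v\|$. If $\eta=0$ we are done, so assume $\eta>0$. By Theorem~\ref{thm:subdiff} and~\eqref{eq:local}, for large $k$ we have $g_k=\Psi_{\beta_k}^\top\delta(\theta_k)$ with $\Psi_{\beta_k}^\top\delta(\bar\theta)\in\partial f(\bar\theta)$. These two vectors differ by at most $L^2\|x_k\|$, so~\eqref{eq:proj} gives $\langle g_k,v\rangle\ge\eta^2-o(1)$. Since
\[
\eta\|x_k\|\ge\langle x_k,v\rangle=\sum_{i\ge k}\alpha_i\langle g_i,v\rangle,
\]
the positive tails $\tau_k=\sum_{i\ge k}\alpha_i$ are finite, which proves the last assertion of the theorem, and
\begin{equation}\label{eq:lower}
\|x_k\|\ge(\eta-o(1))\,\tau_k .
\end{equation}

\medskip\noindent\emph{Step 3: an upper bound on $\|x_k\|$.}
Put $M=L\|\delta(\bar\theta)\|$, so that $\|g_k\|\le M+o(1)$. As $\alpha_k\to0$, for large $k$ we have $\alpha_k=t_{j+1}$ with $j=j(k)\to\infty$. The preceding trial point $y_k=\theta_k-t_jg_k$ failed~\eqref{eq:armijo}, and $y_k\to\bar\theta$. Use this failure for the first bracket below and~\eqref{eq:lip} for the second:
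\begin{align*}
\Delta_k-\Delta_{k+1}&=[f(\theta_k)-f(y_k)]+[f(y_k)-f(\theta_{k+1})]\\
&\le(\sigma_jt_j+t_j-t_{j+1})(M^2+o(1))\le(\omega M^2+o(1))\,\alpha_k .
\end{align*}
Summing over the tail gives $\Delta_k\le(\omega M^2+o(1))\tau_k$. By~\eqref{eq:lower}, $x_k\ne0$ for large $k$ and $\Delta_k/\|x_k\|\le\omega M^2/\eta+o(1)$. Now $\|x_{k+1}\|\|x_k\|\ge\langle x_{k+1},x_k\rangle$ and Lemma~\ref{lem:star} give
\[
\|x_k\|-\|x_{k+1}\|\le\alpha_k\frac{\langle g_k,x_k\rangle}{\|x_k\|}
\le\alpha_k\Bigl(\frac{\Delta_k}{\|x_k\|}+\frac{L^2}2\|x_k\|\Bigr)
\le\Bigl(\frac{\omega M^2}{\eta}+o(1)\Bigr)\alpha_k .
\]
Summing again, $\|x_k\|\le(\omega M^2/\eta+o(1))\tau_k$. Comparison with~\eqref{eq:lower} shows that $\eta^2\le\omega M^2$, which is~\eqref{eq:main}.
\end{proof}

\section{CBR tabular case}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
We use two standard matrix bounds (compare~\cite[Lemma~2.1]{zhou}). By~\eqref{eq:inj}, the singular values of the square matrix $\Psi_\beta$ are at least $(1-\gamma)/\sqrt n$. Hence
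\[
\dist(0,\partial f(Q))\ge\frac{1-\gamma}{\sqrt n}\,\|\delta(Q)\|,
\]
and $Q$ is stationary exactly when $\delta(Q)=0$, that is, when $Q=Q^*$. Also $L\le1+\gamma\sqrt n$, because $P\Pi^\pi$ has Frobenius norm at most $\sqrt n$. The hypothesis thus gives $\sqrt\omega\,L<(1-\gamma)/\sqrt n$, and~\eqref{eq:main} forces $\delta=0$ at the limit.
\end{proof}

We turn to the counterexample. With one state and $n$ actions, $\delta(Q)=R+\gamma(\max_aQ(a))\one-Q$, where $\one$ is the all-ones vector. Define three functions of $Q$:
\[
z=\tfrac1n\one^\top\bigl(R-(1-\gamma)Q\bigr),\qquad w=\tfrac1n\one^\top\delta,\qquad r=\|\delta\|/\sqrt n .
\]
Then $f=nr^2/2$. Moreover $z\le w$, since a maximum is at least a mean, and $w\le r$ by Cauchy--Schwarz.

\begin{lemma}\label{lem:trap}
Let $\kappa\in(0,1)$ satisfy $K:=\kappa\gamma\sqrt n-1>0$ and $\kappa\sigma K^2\ge(1-\gamma)^2$, and put $J=z-\kappa r$. Suppose that $J(Q)>0$ and that $Q$ has a unique greedy action. Let $g=\nabla f(Q)$ and $Q^+=Q-\alpha g$ with $\alpha>0$. If $f(Q^+)\le f(Q)-\sigma\alpha\|g\|^2$, then
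\[
J(Q^+)\ge J(Q)\qquad\text{and}\qquad\alpha\le1/(2\sigma K^2).
\]
\end{lemma}

\begin{proof}
Write $z_+,r_+$ for the values at $Q^+$. If $a$ is the greedy action and $e_a$ its coordinate vector, then $g=\gamma nw\,e_a-\delta$. Since $r\ge w\ge z>\kappa r$, we have $r>0$ and
\[
\|g\|\ge\gamma nw-\sqrt n\,r\ge K\sqrt n\,r.
\]
The decrease condition therefore gives
\[
2\sigma K^2\alpha r^2\le r^2-r_+^2\le2r(r-r_+).
\]
The first inequality bounds $\alpha$. Finally, $\frac1n\one^\top g=-(1-\gamma)w$, so
\[
z-z_+=(1-\gamma)^2\alpha w\le\kappa\sigma K^2\alpha r\le\kappa(r-r_+).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $\kappa=1/2$ and $n$ so large that $K>0$ and $\sigma K^2\ge2$. Then Lemma~\ref{lem:trap} applies, and the steps it covers are at most $1/4$. The open set $U=\{J>0\}$ contains $-b\one$ for large $b$, because there $z$ and $r$ both equal $(1-\gamma)b+O(1)$. It remains to keep the iterates away from ties.

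A step of size $t$ from a point with unique greedy action $a$ is given by an affine map $G_{a,t}$ with linear part $I-tH_a$, where $H_a=(\gamma\one e_a^\top-I)^\top(\gamma\one e_a^\top-I)$. The symmetric matrix $H_a$ is the identity on $\{\one,e_a\}^\perp$, and has trace $n-2\gamma+\gamma^2n$ and determinant $(1-\gamma)^2$. Hence
\begin{equation}\label{eq:det}
\det(I-tH_a)=(1-t)^{n-2}\bigl[(1-t(1-\gamma))^2-t\gamma^2n\bigr].
\end{equation}
At $t=t_j=\bar\alpha\rho^j$ the bracket vanishes only for $n=(1-t_j(1-\gamma))^2/(\gamma^2t_j)$. These numbers grow geometrically as $j\to\infty$, so we may choose our large $n$ different from all of them. Every $G_{a,t_j}$ with $t_j\le1/4$ is then invertible.

Let $N$ be the union of the preimages of the hyperplanes $\{Q(a)=Q(a')\}$, $a\ne a'$, under all finite compositions of these maps, including the empty one. It is a countable union of hyperplanes, so it has measure zero. If $Q_0\in U\setminus N$, induction with Lemma~\ref{lem:trap} shows that no $Q_k$ has a tie and that
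\begin{equation}\label{eq:stall}
(1-\kappa)\,r(Q_k)\ge J(Q_k)\ge J(Q_0)>0\qquad\text{for all }k.
\end{equation}
Thus $f>0$ at every limit point, whereas $f$ vanishes at the only stationary point $Q^*$.
\end{proof}

\subsection{Example}\label{app:example}

Take the one-state problem from the appendix of~\cite{ly}, with $n=2$, $\gamma=0.9$, $R=(0,1)^\top$ and $Q^*=(9,10)^\top$. Run the geometric schedule with
\[
\bar\alpha=1,\qquad\rho=\tfrac12,\qquad\sigma=\tfrac14,\qquad Q_0=(\sqrt2-100,\ \sqrt3-100)^\top .
\]
For $\kappa=0.95$ we have $K>0.209$ and $\kappa\sigma K^2>0.01=(1-\gamma)^2$, so Lemma~\ref{lem:trap} applies. The determinant~\eqref{eq:det} is $1-1.82t+0.01t^2$, whose roots $91\pm9\sqrt{101}$ are irrational. All the maps $G_{a,t_j}$ are therefore invertible, and they have rational coefficients. A first tie would give a nontrivial rational linear relation among $1,\sqrt2,\sqrt3$, so no tie occurs. Finally, $z(Q_0)>10.34$ and $r(Q_0)<10.5$, whence $J(Q_0)>0.35$. As in~\eqref{eq:stall},
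\[
f(Q_k)=r(Q_k)^2>49\qquad\text{for all }k,
\]
although $f(Q^*)=0$. From the same initial point, the slow schedule converges to $Q^*$ by Theorem~\ref{thm:tabular}.

\end{document}
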